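# Efficient statistical inference for mean-field queueing systems in and out of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the arrival and service rates of the supermarket model with $N$ servers and $L\ge2$ choices from $m+1$ snapshots of its empirical measure over a fixed period. For $L=2$, Lambadaris, Sid-Ali, Sun and Zhao proved that a least squares estimator is asymptotically normal when $m/\sqrt N\to\infty$, under a non-degeneracy condition that excludes equilibrium. We construct an estimator that is asymptotically normal and efficient when $m\to\infty$ arbitrarily slowly, for every $L$ and without moment assumptions. We compute the Fisher information and show that it is singular only if the limit starts at its fixed point and $m=o(N)$. For the stationary network in that regime, the optimal rate is $\sqrt{m\log\log(N/m)}$. We find the exact constant and an explicit estimator that attains it. This result includes $m=1$, so two snapshots of a stationary network suffice to estimate both rates consistently.

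## 1 Introduction

Mean-field theory describes a large queueing network through a deterministic equation. A standard example is the supermarket model of Vvedenskaya, Dobrushin and Karpelevich [22] and Mitzenmacher [18], in which each task joins the shortest of $L$ randomly sampled queues. Its law of large numbers and Gaussian fluctuations are well understood [2, 7, 8]. Luczak and McDiarmid [16] showed that the longest queue in equilibrium has length $\log_L\log N+O(1)$. Luczak and Norris [17] approximated each queue-length level on its own scale.

The statistical theory of mean-field systems began with diffusions [13]. Local asymptotic normality (LAN), which identifies the best attainable precision, is known for continuously observed interacting diffusions [3], discretely observed McKean–Vlasov diffusions [10] and continuously observed systems of neurons [4]. For discretely observed jump processes with finitely many coordinates, estimators have been built from diffusion approximations [9, 19]. For a symmetric random walk, Duval and Hoffmann [5] described how the Fisher information depends on the number of jumps between observations, and gave an efficient one-step estimator.

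The only inference result for the supermarket model that we know of is due to Lambadaris, Sid-Ali, Sun and Zhao [14]. Their main theorem, [14, Theorem 3.2], gives the asymptotic normality of a least squares estimator at rate $\sqrt N$. It assumes $L=2$, $m/\sqrt N\to\infty$, moment and fluctuation conditions on the initial state, and the invertibility of a Gram matrix. That matrix is singular in equilibrium, and optimality is not discussed.

We improve this theorem in two ways.

- Theorem 3.2 requires only that $m\to\infty$ and that the initial states converge. It gives LAN, a necessary and sufficient condition for the rate $\sqrt N$, and an efficient estimator under that condition.
- Theorem 3.3 treats the stationary network with any $1\le m=o(N)$, where the rate $\sqrt N$ is impossible. The mean-field equation then determines only the load. However, about $\log_L\log(N/m)$ levels fluctuate like independent infinite-server queues, and each carries the same information about the service rate. We obtain the resulting rate and its sharp constant.

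Several ideas are borrowed. The three sampling regimes of Theorem 3.2 parallel those of [5]. Conditioning the complete-data score on the observations follows Le Cam and Yang [15], and the discretized one-step correction is Le Cam's [20, Section 5.7]. Our stationary estimates use Mitzenmacher's weighted potential [18] and an iteration in the manner of Graham [8].

Section 2 presents the model and the probabilistic estimates. Section 3 contains the estimators and the main theorems, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2 Queueing network with selection of the shortest of $L$ queues

### 2.1 The setting

Fix an integer $L\ge2$ and a horizon $T>0$. There are $N$ single-server queues with infinite buffers and exponential services of rate $\nu>0$. Tasks arrive as a Poisson process of rate $N\lambda>0$. Each task samples $L$ queues uniformly with replacement and joins a shortest one. Write $\theta=(\lambda,\nu)$ and $\rho=\lambda/\nu$.

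Let $Q_j(t)$ be the number of queues with at least $j$ tasks, and put $q^N_j=Q_j/N$. The vector $q^N$ is in one-to-one correspondence with the empirical measure $\varrho^N_j=q^N_j-q^N_{j+1}$. It lies in
$$\mathcal V=\{(q_j)_{j\ge1}:\ 1=:q_0\ge q_1\ge q_2\ge\cdots,\ q_j\to0\}.$$
Uniform convergence in $\mathcal V$ is equivalent to weak convergence of the corresponding measures. For $u\in\mathbb R^2$, define
$$\alpha_j(q)=q_{j-1}^L-q_j^L,\qquad\beta_j(q)=q_j-q_{j+1},\qquad F_u=u_1\alpha-u_2\beta .$$
Then $Q_j(t)=Q_j(0)+A_j(t)-D_j(t)$, where the counting processes $A_j$ and $D_j$ have intensities $N\lambda\alpha_j(q^N)$ and $N\nu\beta_j(q^N)$. Since $\sum_j\alpha_j=1$ and $\sum_j\beta_j=q_1$, Scheffé's lemma shows that $\alpha,\beta:\mathcal V\to\ell_1$ are continuous.

**Remark 1.** Empty queues have no departures. In comparisons with [14], we therefore read formula (3.2) there with $V_0(x)=x_1$.

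We write $|\cdot|_p$ for sequence norms and $\|\cdot\|_p$ for norms of random variables. Constants $C$ depend only on $L$, $T$ and, locally uniformly, on $\theta$, unless stated otherwise. If a counting process has terminal value $\mathcal C$ and its continuous compensator has terminal value $\Lambda$, then
$$E\,\mathcal C^2\le2E\Lambda+2E\Lambda^2.\tag{2.1}$$

### 2.2 Law of large numbers and a comparison bound

The equation $\dot q=F_\theta(q)$ defines a flow $\varphi^\theta_t$ on $\mathcal V$ [8, Theorem 1.1]. Moreover,
$$q^N(t)=q^N(0)+\int_0^tF_\theta(q^N(s))\,ds+M(t),\qquad\langle M_j\rangle_t=\frac1N\int_0^t(\lambda\alpha_j+\nu\beta_j)(q^N(s))\,ds,\tag{2.2}$$
where the $M_j$ are martingales.

**Lemma 2.1.** *For every initial state $y$ and $t\le T$,*
$$E_y\sup_{s\le t}|q^N(s)-\varphi^\theta_s(y)|_2^2\le Ct/N.\tag{2.3}$$
*For $y\in\mathcal V$ and $t>0$, all $\alpha_j$ and $\beta_j$ are positive at $\varphi_t^\theta(y)$.*

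**Proof.** Doob's inequality gives $E\sup_{s\le t}|M(s)|_2^2\le4(\lambda+\nu)t/N$. Also $|F_\theta(q)-F_\theta(q')|_p\le2(L\lambda+\nu)|q-q'|_p$ for $1\le p\le\infty$. Gronwall's lemma gives (2.3). Along the flow, the masses $p_j=q_j-q_{j+1}$ satisfy
$$\dot p_j\ge-(L\lambda+\nu)p_j+\lambda p_{j-1}^L+\nu p_{j+1},\qquad j\ge0,$$
with $p_{-1}=0$. Positivity therefore spreads at once to every $j$. □

We use the following result of Kabanov, Liptser and Shiryaev [12]; see also [11, Sections IV.4 and V.4].

**Theorem 2.1.** *Let $P$ and $R$ be laws of a non-explosive multivariate point process on a bounded time interval, with the same initial distribution and with predictable intensities $(a_i)$ and $(a_i')$. For a universal constant $C$,*
$$d_{TV}(P,R)^2\le C\,E_P\int\sum_i\Big(\sqrt{a_i(t)}-\sqrt{a_i'(t)}\Big)^2dt.$$

We always combine it with the inequality
$$(\sqrt a-\sqrt{a'})^2\le\min\{|a-a'|,\ (a-a')^2/a'\}.\tag{2.4}$$

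### 2.3 The network in equilibrium

The equation $F_\theta(q)=0$ has a solution in $\mathcal V$ exactly when $\rho<1$. The solution is
$$\pi_j=\rho^{(L^j-1)/(L-1)}.$$
Put $\mu_j=N\pi_j$. For $\rho<1$ the network has a unique invariant law [22, 7]. Multiplying $\theta$ by a constant only changes the time scale, so this law depends on $\theta$ through $\rho$ alone.

**Proposition 2.1.** *Under the invariant law, for all $N$ and $j$,*
$$\|q^N_j-\pi_j\|_4\le C/\sqrt N,\qquad E(Q_j-\mu_j)^2\le C(\mu_j+1).$$

**Proof.** See Appendix A. □

## 3 Statistical inference of the supermarket model

### 3.1 The data

Let $m=m_N\ge1$, $\Delta=T/m$, $t_k=k\Delta$ and $n=N\Delta$. We observe
$$y^k=q^N(t_k),\qquad k=0,\dots,m.$$
These are the data used by the estimator of [14]. Denote their law by $P^N_\theta$, the true parameter by $\theta^*=(\lambda^*,\nu^*)$, and the increments by $Y_{jk}=Q_j(t_k)-Q_j(t_{k-1})$. Logarithms of vectors are taken componentwise, $\theta e^h=(\lambda e^{h_1},\nu e^{h_2})$ for $h\in\mathbb R^2$, and $\mathbf 1=(1,1)^\top$. An estimator is set to $(1,1)$ whenever its formula is undefined.

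In Sections 3.2–3.4 the initial states are deterministic, and
$$q^N(0)\to q^\circ\in\mathcal V,\qquad n\to c\in[0,\infty].\tag{3.1}$$
The second condition always holds along subsequences, and the estimators do not use $c$. Put $q(t)=\varphi_t^{\theta^*}(q^\circ)$. By (2.3) and Gronwall's lemma, $\sup_{t\le T}|q^N(t)-q(t)|_\infty\to0$ in probability under any sequence $\theta_N\to\theta^*$.

### 3.2 The one-step estimator

**The approximate score.** Let $A,D$ be independent Poisson variables with means $a,b>0$, and let $Y=A-D$. Define
$$g(y;a,b)=\begin{pmatrix}E[A\mid Y=y]-a\\E[D\mid Y=y]-b\end{pmatrix},\qquad v(a,b)=E\operatorname{Var}(A\mid Y).$$
The vector $g$ is the score of $Y$ for $(\log a,\log b)$. It is explicit, since $E[D\mid Y=y]=\sqrt{ab}\,\mathcal I_{y+1}(2\sqrt{ab})/\mathcal I_y(2\sqrt{ab})$, where $\mathcal I_y$ is the modified Bessel function.

**Lemma 3.1.** *Both components of $g$ are 1-Lipschitz in $y$. The vector $g(Y;a,b)$ is centered with covariance $\operatorname{diag}(a,b)-v(a,b)\mathbf 1\mathbf 1^\top$. The function $v$ is continuous, and*
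$$v(a,b)\le ab,\qquad0<\frac{ab}{a+b}-v(a,b)\le\frac14.$$

**Proof.** See Appendix B. □

Set
$$a_{jk}=N\lambda\int_0^\Delta\alpha_j(\varphi_s^\theta(y^{k-1}))\,ds,\qquad b_{jk}=N\nu\int_0^\Delta\beta_j(\varphi^\theta_s(y^{k-1}))\,ds,$$
and define
$$S_N(\theta)=\frac1{\sqrt N}\sum_{k=1}^m\sum_{j\le\sqrt m}g(Y_{jk};a_{jk},b_{jk}),$$
$$I_N(\theta)=\frac1N\sum_{k=1}^m\sum_{j\le\sqrt m}\big[\operatorname{diag}(a_{jk},b_{jk})-v(a_{jk},b_{jk})\mathbf 1\mathbf 1^\top\big].$$

**The preliminary estimator.** Let $V=(2N)^{-1}\sum_{k=2}^m(Y_{1k}-Y_{1,k-1})^2$. Let $\tilde\theta$ minimize, over $[m^{-1/2},m^{1/2}]^2$, the contrast
$$\Gamma(\theta)=\max_{l\le m}\Big|\sum_{k=1}^l\big(y^k-\varphi^\theta_\Delta(y^{k-1})\big)\Big|_\infty+\frac1{(1+n)^3}\Big|V-\Delta\sum_{k=1}^m(\lambda\alpha_1+\nu\beta_1)(y^{k-1})\Big|.$$

**The correction.** Let $\log\bar\theta$ be a point of $N^{-1/2}\mathbb Z^2$ nearest to $\log\tilde\theta$. Define $\hat\theta$ by
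$$\log\hat\theta=\log\bar\theta+N^{-1/2}I_N(\bar\theta)^{-1}S_N(\bar\theta).\tag{3.2}$$

### 3.3 Consistency of the preliminary estimator

The only non-degeneracy condition we need is
$$F_{\theta^*}(q^\circ)\ne0\quad\text{or}\quad c<\infty.\tag{3.3}$$

**Lemma 3.2.** *Let $u\ne0$. Then $F_u(q(t))=0$ for all $t\le T$ if and only if $F_{\theta^*}(q^\circ)=0$ and $u$ is a multiple of $\theta^*$.*

**Proof.** Summing the coordinates $i\ge j$ of $F_u(q(t))=0$ gives $u_1q_{j-1}(t)^L=u_2q_j(t)$. For $j=1$ this shows that $u_2\neq0$ and $q_1(t)=u_1/u_2$. By induction, $q(t)$ is constant. Hence $F_{\theta^*}(q^\circ)=0$ and $u_1/u_2=q_1^\circ=\lambda^*/\nu^*$. The converse is immediate. □

**Theorem 3.1.** *Assume (3.1) and (3.3). There is $m_0=m_0(\theta^*,q^\circ,L,T)$ such that $\sqrt N(\tilde\theta-\theta^*)$ is tight for every sequence $m\ge m_0$, bounded or not.*

**Proof.** See Appendix C. □

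### 3.4 Asymptotic normality and efficiency

Let $w_0=0$, $w_\infty(a,b)=ab/(a+b)$, and $w_c(a,b)=v(ca,cb)/c$ for $0<c<\infty$. Define
$$I^{(c)}=\int_0^T\Big[\operatorname{diag}\big(\lambda^*,\nu^*q_1(t)\big)-\sum_{j\ge1}w_c\big(\lambda^*\alpha_j(q(t)),\nu^*\beta_j(q(t))\big)\mathbf 1\mathbf 1^\top\Big]dt.\tag{3.4}$$
The diagonal term is the information in the continuously observed path. The second term is the loss caused by arrivals and departures that cancel between snapshots.

**Theorem 3.2.** *Assume (3.1) and $m\to\infty$.*

*(i) Let $\theta_N\to\theta^*$ and let $h_N\in\mathbb R^2$ be bounded. Under $P^N_{\theta_N}$, we have $S_N(\theta_N)\Rightarrow\mathcal N(0,I^{(c)})$, $I_N(\theta_N)\to I^{(c)}$ in probability, and*
$$\log\frac{dP^N_{\theta_Ne^{h_N/\sqrt N}}}{dP^N_{\theta_N}}=h_N^\top S_N(\theta_N)-\tfrac12h_N^\top I^{(c)}h_N+o_P(1).$$

*(ii) The matrix $I^{(c)}$ is invertible if and only if (3.3) holds. Otherwise, for every real $s$, the total variation distance between the laws of the data under $\theta^*$ and $e^{s/\sqrt N}\theta^*$ tends to zero.*

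*(iii) Assume (3.3), and let $\theta_N=\theta^*e^{h_N/\sqrt N}$ with $h_N$ bounded. Under $P^N_{\theta_N}$,*
$$\sqrt N(\log\hat\theta-\log\theta_N)\Rightarrow\mathcal N\big(0,(I^{(c)})^{-1}\big).$$

**Proof.** See Appendix D. □

**Remark 2.** If $F_{\theta^*}(q^\circ)=0$, the two vectors forming the Gram matrix of [14] are proportional. Thus condition (3.7) of [14] implies (3.3). Along subsequences on which $n$ converges in $[0,\infty]$, Theorem 3.2 therefore covers every case of [14, Theorem 3.2].

### 3.5 The optimal rate in equilibrium

Now let the network be stationary, and suppose that $m=o(N)$. Put
$$\kappa=\log_L\log\frac Nm,\qquad\psi(x)=\frac{x^2(e^{2x}+1)}{(e^{2x}-1)^2},\qquad\gamma_N^2=m\,\kappa\,\psi(\nu^*\Delta).$$
With $\psi(0)=1/2$, the function $\psi$ is continuous and positive on $[0,\infty)$. Hence $\gamma_N^2\asymp m\kappa=o(N)$.

Let $\hat\rho=q_1^N(0)$, $\hat\mu_j=N\hat\rho^{(L^j-1)/(L-1)}$ and $\hat Z_{jk}=(Q_j(t_k)-\hat\mu_j)/\sqrt{\hat\mu_j}$. With $\mathcal J=\{j:\sqrt\kappa<j\le\kappa-\sqrt\kappa\}$, define
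$$\hat U=\frac1{2m|\mathcal J|}\sum_{j\in\mathcal J}\sum_{k=1}^m(\hat Z_{jk}-\hat Z_{j,k-1})^2,\qquad\hat W=\frac1{2m|\mathcal J|}\sum_{j\in\mathcal J}\sum_{k=1}^m(\hat Z_{jk}+\hat Z_{j,k-1})^2.$$
Let $\check\nu$ solve the monotone equation
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Big(1-\exp\{-\check\nu(1-\hat\rho^{L^j})\Delta\}\Big)=\frac{\hat W^2\hat U+\hat U^2(2-\hat W)}{\hat U^2+\hat W^2},\tag{3.5}$$
and put $\check\lambda=\hat\rho\,\check\nu$.

**Theorem 3.3.** *Let $\lambda^*<\nu^*$ and $1\le m=o(N)$. Under each parameter, start the network from its invariant law. Let $Z$ be standard normal.*

*(i) If $\theta_N=(\lambda_N,\nu_N)\to\theta^*$, then under $P^N_{\theta_N}$,*
$$\gamma_N\Big(\log\frac{\check\lambda}{\lambda_N},\ \log\frac{\check\nu}{\nu_N}\Big)\Rightarrow(Z,Z).$$

*(ii) Let $\Xi_N=\gamma_N\log(\check\nu/\nu^*)$. For every $h\in\mathbb R$, under $P^N_{\theta^*}$,*
$$\log\frac{dP^N_{e^{h/\gamma_N}\theta^*}}{dP^N_{\theta^*}}=h\,\Xi_N-\frac{h^2}2+o_P(1).$$

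*(iii) Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of positive estimators $\nu_N'$ satisfies*
$$\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{|h|\le H}E_{e^{h/\gamma_N}\theta^*}\,\ell\Big(\gamma_N\log\frac{\nu'_N}{e^{h/\gamma_N}\nu^*}\Big)\ge E\,\ell(Z),$$
*even if $\rho$ is known. Equality holds for $\check\nu$. The same statements hold for $\lambda$ and $\check\lambda$.*

**Proof.** See Appendix E. □

**Remark 3.** Under (3.3), Theorem 3.2 and the convolution and minimax theorems [21, Theorems 3.11.2 and 3.11.5] show that $\hat\theta$ is efficient in the same sense.

**Remark 4.** If the network is stationary and $N/m$ is bounded, Theorem 3.2 applies conditionally on $q^N(0)$, which tends to $\pi$ in probability. The initial state carries no information about a common rescaling of $\lambda$ and $\nu$. Hence, for every sequence $m\ge1$, the optimal rate for either parameter in equilibrium is
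$$\sqrt{\min(m,N)\,\log\log(e^e+N/m)}.$$

## 4 Conclusions and perspectives

The condition $m/\sqrt N\to\infty$ is not needed for inference in the supermarket model. Away from the fixed point, a sufficiently large fixed number of snapshots gives the rate $\sqrt N$, and any diverging number allows efficient estimation. In equilibrium the optimal rate is now known for every $m$. Since $\log\log N$ grows very slowly, the lower bound also shows that adding servers is a poor substitute for sampling a stationary network more often.

We have not determined the efficiency bound for bounded $m$ away from equilibrium, nor the smallest admissible $m_0$. Non-stationary initial states that approach $\pi$ while $m=o(N)$ are covered only by Theorem 3.2(i)–(ii). All the statistical results are asymptotic, and finite-sample performance remains to be studied.

## Appendix A. Proof of Proposition 2.1

We drop the superscript $N$. Put $x_j=q_j-\pi_j$ and $e_j=q_j^L-\pi_j^L$, with $x_0=e_0=0$. Then $x_je_j\ge0$ and
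$$F_{\theta,j}(q)=\lambda(e_{j-1}-e_j)-\nu(x_j-x_{j+1}),\qquad|e_j|\le C(\pi_j^{L-1}|x_j|+x_j^2).\tag{A.1}$$
Stationarity gives $EF_{\theta,i}(q)=0$ for each $i$. Summing over $i\ge j$, we get
$$Eq_j=\rho\,Eq_{j-1}^L\le\rho^j,\qquad E(\lambda\alpha_j+\nu\beta_j)=2\nu E\beta_j\le2\nu Eq_j.\tag{A.2}$$

**(a) Contraction of the flow.** Let $B=\rho^{-1/8}$ and $c_j=1+\pi_j+\dots+\pi_j^{L-1}$, so that $|e_j|\le c_j|x_j|$. Define
$$d_1=1,\qquad d_{j+1}=Bd_j/c_j,\qquad w_j=d_1+\dots+d_j,\qquad|x|_w=\sum_jw_j|x_j|.$$
Since $\prod_jc_j<\infty$, we have $d_j\asymp w_j\asymp B^j$. In particular, $F_\theta$ is Lipschitz for $|\cdot|_w$.

Along the flow, (A.1) gives, for almost every $t$,
$$\tfrac d{dt}|x_j|\le\lambda(|e_{j-1}|-|e_j|)-\nu(|x_j|-|x_{j+1}|).$$
Summation by parts yields
$$\tfrac d{dt}|x|_w\le\sum_j(\lambda c_jd_{j+1}-\nu d_j)|x_j|=-\nu(1-\rho B)\sum_jd_j|x_j|\le-\delta|x|_w$$
for some $\delta>0$, whenever the initial norm is finite.

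**(b) Fourth moments.** Consider the stationary network on $[0,1]$. The Burkholder–Davis–Gundy inequality, (2.1) and (A.2) give $\|\sup_{t\le1}|M_j(t)|\|_4\le C\rho^{j/4}/\sqrt N$. By (a) and Gronwall's lemma,
$$|x(1)|_w\le e^{-\delta}|x(0)|_w+C\sum_jw_j\sup_{t\le1}|M_j(t)|.$$
The variables $|x(0)|_w$ and $|x(1)|_w$ have the same $L^4$ norm. This norm is finite because $\|q_j\|_4\le\rho^{j/4}$. It is therefore at most $C/\sqrt N$, and
$$\|x_j\|_4\le CB^{-j}/\sqrt N.\tag{A.3}$$

**(c) Second moments.** Let $s_j=\|x_j\|_2$. The generator applied to $x_j^2$ has mean zero, so
$$2E[x_jF_{\theta,j}(q)]+N^{-1}E(\lambda\alpha_j+\nu\beta_j)=0.$$
By (A.1), (A.2) and $x_je_j\ge0$, this gives $s_j^2\le s_j(\|e_{j-1}\|_2+s_{j+1})+Eq_j/N$. Hence
$$s_j\le s_{j+1}+\|e_{j-1}\|_2+\sqrt{Eq_j/N}.$$
Since $L\ge2$, we have $\pi_{j-1}^{L-1}\le C\sqrt{\pi_j}$. Thus (A.1)–(A.3) imply
$$\|e_{j-1}\|_2\le C\big(\sqrt{\pi_j/N}+B^{-2j}/N\big),\qquad Eq_j\le C(\pi_j+B^{-2j}/N).$$
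Sum the recursion over $i\ge j$, using $s_i\to0$ and $\pi_{i+1}\le\rho\pi_i$. This gives $s_j\le C(\sqrt{\pi_j/N}+1/N)$. □

## Appendix B. Proof of Lemma 3.1

Given $Y=y$, the law of $D$ has weights proportional to $(ab)^d/(d!\,(d+y)!)$. Passing from $y+1$ to $y$ multiplies these weights by $d+y+1$, which increases with $d$. Hence $E[D\mid Y=y]$ is nonincreasing. By symmetry, $E[A\mid Y=y]$ is nondecreasing. (This is a case of Efron's monotonicity theorem [6].) The two functions differ by $y$, so both are 1-Lipschitz.

The conditional covariance of $(A,D)$ is $\operatorname{Var}(A\mid Y)\mathbf 1\mathbf 1^\top$, which gives the covariance formula. The series over $y$ defining $v$ converges locally uniformly, so $v$ is continuous. Also
$$v\le E(A-Y^+)^2=E\min(A,D)^2\le E[AD]=ab.$$

The Poisson identity $E[Af(A)]=aEf(A+1)$, applied to both variables, gives $E[AD\mid Y]=ab$. Rearranging,
$$E[A\mid Y]-\Big(a+\frac{a(Y-a+b)}{a+b}\Big)=-\frac{E[(A-a)(D-b)\mid Y]}{a+b}.$$
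The expression in parentheses is a predictor of $A$ with mean square error $ab/(a+b)$. Therefore $ab/(a+b)-v$ equals the second moment of either side, which is at most $ab/(a+b)^2\le1/4$. It is positive because the predictor takes negative values and $E[A\mid Y]$ does not. □

## Appendix C. Proof of Theorem 3.1

**(a) The contrast at $\theta^*$.** We show that $\Gamma(\theta^*)=O_P(N^{-1/2})$. By (2.2), its first term is at most
$$\sup_{t\le T}|M(t)|_2+C\sum_k\int_0^\Delta|q^N(t_{k-1}+s)-\varphi_s^{\theta^*}(y^{k-1})|_2\,ds.$$
This is $O_P(N^{-1/2})$ by (2.3).

For the second term, write $Y_{1k}=d_k+\varepsilon_k$, where $\varepsilon_k=N(M_1(t_k)-M_1(t_{k-1}))$. Put $\Lambda_k=N\int_{t_{k-1}}^{t_k}(\lambda^*\alpha_1+\nu^*\beta_1)(q^N)\,ds$. Both $\varepsilon_k^2-\Lambda_k$ and $\varepsilon_k\varepsilon_{k-1}$ are martingale differences, with second moments at most $C(n+n^2)$. Therefore
$$\frac1{2N}\sum_{k=2}^m(\varepsilon_k-\varepsilon_{k-1})^2=\frac1N\sum_{k=1}^m\Lambda_k+O_P\Big(\frac{1+n}{\sqrt N}\Big).$$
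The left side has bounded expectation.

The number of jumps in a period of length $\Delta$ is dominated by a Poisson variable with mean $Cn$. Hence $\||q^N(t)-q^N(s)|_\infty\|_2\le C(1+n)/N$ for $|t-s|\le\Delta$. It follows that
$$N^{-1}\sum_kE(d_k-d_{k-1})^2\le C(1+n)^3/N^2.$$
It also follows that $N^{-1}\sum_k\Lambda_k$ differs from its Riemann sum by $O_P((1+n)/N)$. By the Cauchy–Schwarz inequality, the second absolute value in $\Gamma(\theta^*)$ is $O_P((1+n)^3/\sqrt N)$.

**(b) Separation.** Put $u=\theta-\theta^*$. Gronwall's lemma gives $|\varphi_s^\theta(y)-\varphi_s^{\theta^*}(y)|_\infty\le C|u|s$, and then
$$|\varphi^\theta_\Delta(y)-\varphi^{\theta^*}_\Delta(y)-\Delta F_u(y)|_\infty\le C|u|(1+|\theta|)\Delta^2.$$
Here $C$ depends on $\theta^*$ but not on $\theta$. Define the seminorm
$$[u]=\sup_{t\le T}\Big|\int_0^tF_u(q(s))\,ds\Big|_\infty+\frac1{(1+c)^3}\Big|\int_0^T(u_1\alpha_1+u_2\beta_1)(q(s))\,ds\Big|.$$
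The triangle inequality and the law of large numbers give, uniformly on $[m^{-1/2},m^{1/2}]^2$,
$$\Gamma(\theta)+\Gamma(\theta^*)\ge[u]-\big(Cm^{-1/2}+o_P(1)\big)|u|.$$

By Lemma 3.2 and (3.3), $[\cdot]$ is a norm. If $F_{\theta^*}(q^\circ)\ne0$, its first term alone is a norm. We then choose $m_0$ so that, for $m\ge m_0$, this term dominates $2Cm^{-1/2}|u|$ and $\theta^*$ is admissible. If $c<\infty$, then $m\to\infty$, and the same holds for $[\cdot]$ once $N$ is large. In both cases, $\Gamma(\tilde\theta)\le\Gamma(\theta^*)$ and (a) finish the proof. □

## Appendix D. Proof of Theorem 3.2

In (a)–(c) we work under $\theta_N=(\lambda_N,\nu_N)$ and write $\varphi=\varphi^{\theta_N}$.

**(a) A Poisson coupling.** Realize each $A_j$ and $D_j$ by counting the points of its own planar Poisson process that lie under its intensity curve.

Consider one sampling interval, written as $[0,\Delta]$, with initial state $y^{(N)}$. We omit the index $k$, and counts refer to this interval. Let $A'_j,D'_j$ count the points of the same Poisson processes under the curves $N\lambda_N\alpha_j(\varphi_s(y^{(N)}))$ and $N\nu_N\beta_j(\varphi_s(y^{(N)}))$. They are independent Poisson variables with means $a_j,b_j$. Put
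$$Y'_j=A'_j-D'_j,\qquad\eta'=\sum_{j\le\sqrt m}g(Y'_j;a_j,b_j).$$

Let $\mathcal C$ count the points between the true and deterministic curves at levels $j\le\sqrt m$, and let $\Lambda$ be its compensator. The Cauchy–Schwarz inequality, (2.3) and (2.1) give, uniformly in the initial state,
$$E\,\mathcal C\le\|\Lambda\|_2\le Cm^{1/4}N\Delta\sqrt{\Delta/N}\le Cm^{-1/4}\sqrt N\Delta,\qquad E\,\mathcal C^2=o(n).\tag{D.1}$$
Since $g$ is Lipschitz, summing over the $m$ intervals yields
$$E\Big|S_N(\theta_N)-N^{-1/2}\sum_k\eta'_k\Big|\le Cm^{-1/4}.\tag{D.2}$$

**(b) The exact score on one interval.** The complete-data score and the observed score are
$$\xi=\Big(\sum_jA_j-n\lambda_N,\ \sum_jD_j-N\nu_N\int_0^\Delta q^N_1\,ds\Big)^\top,\qquad\eta=E[\xi\mid Y],$$
where $Y=(Y_j)_{j\ge1}$. Suppose that $y^{(N)}\to y$, with all $\alpha_j(y)$ and $\beta_j(y)$ positive. We claim that
$$\frac{\operatorname{Cov}\eta'}n\to\operatorname{diag}(\lambda^*,\nu^*y_1)-\sum_jw_c(\lambda^*\alpha_j(y),\nu^*\beta_j(y))\mathbf 1\mathbf 1^\top,\qquad\frac{E|\eta-\eta'|^2}n\to0.\tag{D.3}$$

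The sequences $(a_j/n)$ and $(b_j/n)$ converge in $\ell_1$ to $\lambda^*\alpha(y)$ and $\nu^*\beta(y)$. Lemma 3.1 identifies the limit of each $v(a_j,b_j)/n$, and $v(a_j,b_j)\le a_j$ controls the tail of the sum. This proves the first limit.

For the second, fix an integer $d$ and put
$$\xi^d=\sum_{j\le d}(A_j-a_j,\ D_j-b_j)^\top,\qquad\eta^d=\sum_{j\le d}g(Y_j;a_j,b_j),\qquad\zeta=\frac{\xi^d-\eta^d}{\sqrt n}.$$
The total jump rate above level $d$ is at most $CNq_d^N$. The martingale isometry, Lemma 3.1 and (D.1) therefore give
$$\limsup_N\,n^{-1}\big(E|\xi-\xi^d|^2+E|\eta'-\eta^d|^2\big)\le Cy_d.$$
As $y_d\to0$ and $\eta^d$ is a function of $Y$, it suffices to prove that $E[\zeta\mid Y]\to0$ in $L^2$ for each fixed $d$.

Let $\zeta'$ be $\zeta$ computed from the primed counts. By (D.1), $\|\zeta-\zeta'\|_2\to0$. If $c=0$, then
$$E|\zeta'|^2=\frac2n\sum_{j\le d}v(a_j,b_j)\le Cn\to0,$$
which is enough.

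Suppose $c>0$. Then $\zeta'$ is bounded in $L^4$, so $|\zeta|^2$ is uniformly integrable. Let $P$ be the law of the counting processes on $[0,\Delta]$. Define a second law $R$ as follows:

- the levels $j\le d$ have the deterministic intensities of (a);
- $A_{d+1}$ has intensity $N\lambda_N\big(\varphi_s(y^{(N)})_d^L-q^N_{d+1}(s-)^L\big)^+$;
- all other intensities are unchanged.

Under $R$, the pairs $(A_j,D_j)$ with $j\le d$ are independent of one another and of all higher levels. Thus $\zeta$ has the law of $\zeta'$, and $E_R[\zeta\mid Y]=0$.

For each of the $2d+1$ modified intensities, both versions lie within $CN|q^N(s-)-\varphi_s(y^{(N)})|_\infty$ of the deterministic intensity. The latter is at least a positive constant, depending on $d$ and $y$, times $N$. Theorem 2.1, (2.4) and (2.3) give $d_{TV}(P,R)=O(\Delta)$. Consequently,
$$\sup_{|f|\le1}|E_P[\zeta f(Y)]|\le\big(2d_{TV}(P,R)\big)^{1/2}\big(E_P|\zeta|^2+E_R|\zeta|^2\big)^{1/2}\to0.$$
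So $E_P[\zeta\mid Y]\to0$ in $L^1$, and also in $L^2$ by uniform integrability. This proves (D.3).

Both left sides in (D.3) are bounded uniformly in the initial state. For each $t\in(0,T)$, the state $q^N(\Delta\lfloor t/\Delta\rfloor)$ tends in probability to $q(t)$, where all rates are positive by Lemma 2.1. Dominated convergence in $t$ gives
$$I_N(\theta_N)\to I^{(c)}\ \text{in probability},\qquad N^{-1}\sum_kE|\eta_k-\eta_k'|^2\to0.\tag{D.4}$$

**(c) Proof of (i).** Let $u$ have components $e^{h_{N,i}/\sqrt N}-1$. On one interval, the likelihood ratio of the complete path solves
$$d\mathcal E(t)=\mathcal E(t-)\,u^\top d\xi(t),\qquad\mathcal E(0)=1,$$
where $\xi(t)$ is the score up to time $t$. Since $d\langle u^\top\xi\rangle_t\le C\,dt$, we have $E(\mathcal E(t)-1)^2\le Ct$. A second use of the isometry gives
$$E\big(\mathcal E(\Delta)-1-h_N^\top\xi/\sqrt N\big)^2\le C(\Delta^2+\Delta/N).$$

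The ratio of the observed transition probabilities is $E[\mathcal E(\Delta)\mid Y]$. By the Markov property and (D.4), the likelihood ratio of the data is therefore
$$\prod_k(1+z_k),\qquad z_k=h_N^\top\eta'_k/\sqrt N+r_k,$$
where the $r_k$ are martingale differences with $\sum_kEr_k^2\to0$.

The $\eta'_k/\sqrt N$ are martingale differences whose conditional covariances sum to $I_N(\theta_N)$. Given the past, each $\eta'_k$ is a conditional expectation of a centered Poisson vector with means at most $Cn$. Hence
$$\sum_kE|\eta'_k/\sqrt N|^4\le Cm(n+n^2)/N^2\to0.$$
The martingale central limit theorem and (D.2) give $S_N(\theta_N)\Rightarrow\mathcal N(0,I^{(c)})$. The same bounds give $\max_k|z_k|=o_P(1)$ and $\sum_kz_k^2=h_N^\top I^{(c)}h_N+o_P(1)$. Expanding the logarithm proves (i).

**(d) Proof of (ii).** Formula (3.4) gives
$$h^\top I^{(\infty)}h=\int_0^T\sum_j\frac{(h_1\lambda^*\alpha_j-h_2\nu^*\beta_j)^2}{\lambda^*\alpha_j+\nu^*\beta_j}(q(t))\,dt.$$
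By Lemma 3.2, this vanishes at $h\ne0$ exactly when $F_{\theta^*}(q^\circ)=0$ and $h_1=h_2$. For $c<\infty$, Lemma 3.1 shows that $I^{(c)}-I^{(\infty)}$ is a positive multiple of $\mathbf 1\mathbf 1^\top$. The criterion follows. In the singular case, (i) with $h_N=s\mathbf 1$ shows that the likelihood ratio tends to 1 in probability, hence in $L^1$.

**(e) Proof of (iii).** Let $\theta_N=\theta^*e^{h_N/\sqrt N}$ with $h_N$ bounded. By (i), $P^N_{\theta_N}$ and $P^N_{\theta^*}$ are mutually contiguous. For fixed $h$, expand the likelihood ratio of $\theta_Ne^{h/\sqrt N}$ to $\theta^*$ in two ways: directly, and through $\theta_N$. Comparing the expansions gives
$$S_N(\theta_N)=S_N(\theta^*)-I^{(c)}h_N+o_P(1).\tag{D.5}$$

By Theorem 3.1, with probability arbitrarily close to one, $\bar\theta$ belongs to a deterministic set of boundedly many such parameters. We may therefore substitute $\bar\theta$ in (D.5) and in $I_N$. Then (3.2) gives
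$$\sqrt N(\log\hat\theta-\log\theta^*)=(I^{(c)})^{-1}S_N(\theta^*)+o_P(1).$$
By (D.5) and contiguity, $\sqrt N(\log\hat\theta-\log\theta_N)=(I^{(c)})^{-1}S_N(\theta_N)+o_P(1)$ under $P^N_{\theta_N}$. Now apply (i). □

## Appendix E. Proof of Theorem 3.3

We approximate the network in total variation by a reference process whose middle levels are independent. We analyze the estimator under that process. We then show that the process has no more Fisher information than the estimator extracts.

In E.1 and E.2, all estimates are uniform for $\theta$ in compact subsets of $\{0<\lambda<\nu\}$, and $N$ is large. We keep the notation $x_j,e_j$ of Appendix A.

### E.1 The reference process

Define
$$J=\min\{j:\pi_j\le(\log\kappa)^{-2}\},\qquad K=\max\{j:\mu_j\ge m\sqrt\kappa\}.$$
Then
$$J=O(\log\log\kappa),\qquad\pi_J\ge\rho(\log\kappa)^{-2L},\qquad K=\kappa+O(1).\tag{E.1}$$
In particular, $\mathcal J\subset(J,K]$. Put
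$$T_0=\frac4\nu\log\kappa,\qquad\Delta'=\frac\Delta{\lceil\sqrt\kappa\rceil},\qquad\epsilon=\frac{\kappa^{1/4}}{\sqrt N},\qquad\nu_j=\nu(1-\rho^{L^j}),\qquad f_j=\nu_j\pi_j.$$
Note that $f_j=\lambda\alpha_j(\pi)=\nu\beta_j(\pi)\asymp\pi_j$, and that $\epsilon\le f_j/2$ for $j\le J$.

Let $\sigma\in[1/2,2]$. Start the network from its invariant law at time $-T_0$. Run it with parameter $\theta$ until time $0$, and with parameter $\sigma\theta$ until time $T$. Call its law $P_\sigma$. Every time marginal is the invariant law, and the data have law $P^N_{\sigma\theta}$.

The reference law $R_\sigma$ has the same initial distribution and the following intensities, all multiplied by $\sigma$ after time $0$.

- **Low levels, $j\le J$.** In $\lambda\alpha_j$ and $\nu\beta_j$, replace $q_{J+1}$ by $\pi_{J+1}$. Evaluate at the last time in $\{-T_0\}\cup\Delta'\mathbb Z$ before $t$. Project the result onto $[f_j-\epsilon,f_j+\epsilon]$ and multiply by $N$.
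- **Middle levels, $J<j\le K$.** The upward rate is $\nu_j\mu_j$ and the downward rate is $\nu_jQ_j$.
- **High levels, $j>K$.** Keep the true rates, except that $A_{K+1}$ has rate $N\lambda(\pi_K^L-q_{K+1}^L)^+$.

Given the initial state, the low block, the high block and the individual middle levels are independent. The reference process may leave $\mathcal V$, which causes no difficulty.

Finally, obtain $R'_\sigma$ from $R_\sigma$ by restarting the middle levels at time $0$ from fresh independent Poisson variables with means $\mu_j$. Under $R'_\sigma$, these levels are independent stationary $M/M/\infty$ queues on $[0,T]$.

**Lemma E.1.** *The total variation distance between the laws of $(Q(t))_{0\le t\le T}$ under $P_\sigma$ and $R'_\sigma$ tends to zero, uniformly in $\sigma$.*

**Proof.** Call $E_{P_\sigma}(\sqrt a-\sqrt{a'})^2$ the cost of replacing a true intensity $a$ by $a'$ at a given time. We bound the costs by (2.4) and Proposition 2.1. The factor $\sigma$ only affects constants. Put
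$$\delta_j=(\mu_{j+1}+1)/\mu_j\le\pi_j+1/\mu_j.$$

*Middle levels, upward.* Here $a-a'=N\lambda(e_{j-1}-e_j)$ and $a'\asymp\mu_j$. For $i\le K$, (A.1) gives $\|e_i\|_2\le C(\pi_i^{L-1/2}/\sqrt N+1/N)$. The cost is at most $C(\pi_{j-1}^{L-1}+1/\mu_j)$.

*Middle levels, downward.* Here $a-a'=N\nu(x_j\pi_{j+1}/\pi_j-x_{j+1})$, so $E(a-a')^2\le C(\mu_{j+1}+1)$. The event $\{Q_j\ge\mu_j/2\}$ contributes at most $C\delta_j$. Its complement has probability at most $C/\mu_j$, and contributes at most $C\sqrt{\delta_j}$ by the Cauchy–Schwarz inequality.

*Level $K+1$.* We have $|a-a'|\le N\lambda|e_K|\le B_1+B_2$, where $B_1=CN\pi_K^{L-1}|x_K|$ and $B_2=CNx_K^2$. On $\{q_{K+1}\le\pi_K/2\}$ we have $a'\ge N\lambda\pi_K^L/2$, and (2.4) is at most $4B_1^2/a'+2B_2$. This event contributes at most $C\pi_K$. On its complement, $x_{K+1}\ge\pi_K/4$, so the contribution is at most
$$CN\,E|x_Kx_{K+1}|/\pi_K\le C\sqrt{\delta_K}.$$

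*Low levels.* Here $a'\ge Nf_j/2$, and $a-a'$ is the sum of three errors.

- Replacing $q_{J+1}$ by $\pi_{J+1}$ contributes at most $C\delta_J$.
- By (2.2), (A.1) and Proposition 2.1, $\|q_i(t)-q_i(s)\|_2^2\le C\Delta'/N$ for $|t-s|\le\Delta'$. Freezing the state therefore contributes at most $C\Delta'/\pi_J$ per level.
- Projection changes a number $z$ by at most $(z-f_j)^2/\epsilon$. By the fourth moment bound, it contributes at most $C/(N\epsilon^2\pi_J)=C/(\sqrt\kappa\,\pi_J)$ per level.

Now sum over the levels, using $\pi_{j+1}\le\rho\pi_j^2$ and $\mu_K\ge\sqrt\kappa$. Theorem 2.1 and (E.1) give
$$d_{TV}(P_\sigma,R_\sigma)^2\le C(T+T_0)\Big(\pi_J+\kappa^{-1/4}+\frac J{\pi_J\sqrt\kappa}\Big)\to0.$$

It remains to bound the effect of the restart. Under $R_\sigma$, given the initial state, a middle coordinate $Q_j(0)$ has law
$$\operatorname{Bin}(Q_j(-T_0),r)*\operatorname{Poi}(\mu_j(1-r)),\qquad r=e^{-\nu_jT_0}\le\kappa^{-2}.$$
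We have $d_{TV}(\operatorname{Bin}(l,r),\operatorname{Poi}(lr))\le r$ by [1], and $d_{TV}(\operatorname{Poi}(a),\operatorname{Poi}(b))\le|\sqrt a-\sqrt b|$. The distance to $\operatorname{Poi}(\mu_j)$ is thus at most $r+r|Q_j(-T_0)-\mu_j|/\sqrt{\mu_j}$. Taking expectations and summing over $j$ gives $CK\kappa^{-2}\to0$. □

### E.2 Proof of (i)

By Lemma E.1 we may work under $R'_1$. Proposition 2.1 and the same lemma give $\hat\rho-\rho=O_P(N^{-1/2})$. Write $\gamma^2=m\kappa\psi(\nu\Delta)$.

**(a) One level.** Fix $j\in\mathcal J$ and omit it from the notation. Put $r=e^{-\nu_j\Delta}$ and $p=1-r$. Then $p\asymp\Delta$, and $\mu p\to\infty$ uniformly in $j$. Two consecutive observations have the law of
$$(B+D,\ B+A),\qquad B\sim\operatorname{Poi}(\mu r),\quad A,D\sim\operatorname{Poi}(\mu p),\tag{E.2}$$
with $A,B,D$ independent. Let $Z_k=(Q(t_k)-\mu)/\sqrt\mu$, and define the centered variables
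$$U_k=\tfrac12(Z_k-Z_{k-1})^2-p,\qquad W_k=\tfrac12(Z_k+Z_{k-1})^2-(1+r).$$
By (E.2), the variables $(Z_k-Z_{k-1})/\sqrt{2p}$ and $(Z_k+Z_{k-1})/\sqrt{2(1+r)}$ converge, with all joint moments, to independent standard normals. The convergence is uniform in $j$.

Given the past, $Z_k$ has mean $rZ_{k-1}$ and variance $1-r^2+rpZ_{k-1}/\sqrt\mu$. Therefore
$$\begin{aligned}2E[U_k\mid\text{past}]&=p^2(Z_{k-1}^2-1)+rpZ_{k-1}/\sqrt\mu,\\2E[W_k\mid\text{past}]&=(1+r)^2(Z_{k-1}^2-1)+rpZ_{k-1}/\sqrt\mu.\end{aligned}\tag{E.3}$$
Burkholder's inequality, (E.3) and $\mu\ge m$ give the first bound below. The triangle inequality gives the second:
$$\Big\|\sum_kU_k\Big\|_4\le C\Delta\sqrt m,\qquad\Big\|\sum_kW_k\Big\|_4\le Cm.\tag{E.4}$$

Put
$$\omega(r)=\frac{(1+r)^2}{(1-r)^2+(1+r)^2},\qquad G_k=\omega(r)U_k-(1-\omega(r))W_k.$$
Since $1-\omega(r)\asymp\Delta^2$, (E.4) gives $\|\sum_kG_k\|_4\le C\Delta\sqrt m$. The terms in $Z_{k-1}^2-1$ cancel in $E[G_k\mid\text{past}]$. The sum of these conditional means therefore has $L^2$ norm at most $Cm\Delta/\sqrt\mu=o(\Delta\sqrt m)$. Orthogonality of martingale differences and the convergence of moments now give
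$$\operatorname{Var}\sum_kG_k\sim m\,\frac{(1-r^2)^2}{1+r^2}\sim m\,\frac{(\nu\Delta e^{-\nu\Delta})^2}{\psi(\nu\Delta)}.$$

**(b) Averaging over levels.** Let $\bar U,\bar W,\bar G$ be the averages over $j\in\mathcal J$ and $k\le m$, and let $\bar p$ be the average of the $p_j$. The levels are independent and $|\mathcal J|\sim\kappa$. Lyapunov's theorem and (E.4) give
$$\frac{\gamma\,\bar G}{\nu\Delta e^{-\nu\Delta}}\Rightarrow Z,\qquad\bar U=O_P(\Delta/\gamma),\qquad\bar W=O_P(\kappa^{-1/2}).\tag{E.5}$$

**(c) The effect of estimating $\rho$.** Uniformly in $j\in\mathcal J$,
$$\frac{\hat\mu_j}{\mu_j}-1=O_P\Big(\frac{L^j}{\sqrt N}\Big)=o_P(1/\gamma),\qquad\frac{\hat\mu_j-\mu_j}{\sqrt{\hat\mu_j}}=O_P(L^j\sqrt{\pi_j})=o_P(\kappa^{-1/2}).$$
The first estimate uses $L^j\le\log(N/m)$ and $N/m\to\infty$. The second uses $j>\sqrt\kappa$. The centering cancels in $\hat U$, so
$$\hat U=\bar p+\bar U+o_P(\Delta/\gamma),\qquad\hat W=2-\bar p+\bar W+o_P(\kappa^{-1/2}).$$

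With $\hat\omega=\hat W^2/(\hat U^2+\hat W^2)$, the right side of (3.5) equals
$$\bar p+\hat\omega(\hat U-\bar p)-(1-\hat\omega)(\hat W-2+\bar p).$$
Let $\omega=\omega(e^{-\nu\Delta})$. The ratios $\hat\omega/\omega$ and $(1-\hat\omega)/(1-\omega)$ tend to 1 in probability. The same holds, uniformly in $j$, with $\omega(r_j)$ in place of $\hat\omega$. Also $\Delta^2\kappa^{-1/2}\le C\Delta/\gamma$. By (E.4), (E.5) and independence across levels, the right side of (3.5) is therefore $\bar p+\bar G+o_P(\Delta/\gamma)$.

The left side of (3.5) is increasing in its argument $\nu'$, and at $\nu'=\nu$ it equals $\bar p+O_P(\Delta/\sqrt N)$. Its derivative in $\log\nu'$ is $\nu\Delta e^{-\nu\Delta}(1+o_P(1))$, uniformly for $|\log(\nu'/\nu)|\le\gamma^{-1/2}$. Hence the solution exists with probability tending to one, and (E.5) gives $\gamma\log(\check\nu/\nu)\Rightarrow Z$.

Finally, $\gamma\log(\hat\rho/\rho)\to0$ in probability. Taking $\theta=\theta_N$, for which $\gamma/\gamma_N\to1$, proves (i). □

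### E.3 The information bound

**Lemma E.2.** *In (E.2), let $r=e^{-x}$ and keep $\mu$ fixed. The Fisher information of the pair for $\log x$ is at most $\psi(x)+1/(\mu p)$.*

**Proof.** Let $\mathsf u,\mathsf v,\mathsf w$ be the forward difference operators on $\mathbb Z^2$ in the directions $(1,0)$, $(0,1)$ and $(1,1)$. They satisfy $\mathsf w=\mathsf u+\mathsf v+\mathsf{uv}$. For a bounded function $f$ of the pair,
$$\partial_rEf=\mu E[(\mathsf w-\mathsf u-\mathsf v)f]=\mu E[\mathsf{uv}f].$$
Put $s=r/(1+r)^2\le1/4$. Adding the zero operator $s(\mathsf w-\mathsf u-\mathsf v-\mathsf{uv})(\mathsf u+\mathsf v+r\mathsf w)$ to $\mathsf{uv}$ gives
$$\mathsf{uv}=(1-2s)\mathsf{uv}-s(\mathsf u^2+\mathsf v^2)+sp\,\mathsf w(\mathsf u+\mathsf v)+sr\,\mathsf w^2-s(\mathsf u^2\mathsf v+\mathsf{uv}^2)-sr\,\mathsf{uvw}.$$

For $X\sim\operatorname{Poi}(a)$, let $H_i$ be the Charlier polynomials, normalized by $E[\nabla^if(X)]=E[f(X)H_i(X)]$, where $\nabla$ is the forward difference. They are orthogonal, with $EH_i(X)^2=i!/a^i$. By independence,
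$$E[\mathsf u^i\mathsf v^j\mathsf w^lf]=E[f\,H_i(D)H_j(A)H_l(B)].$$
Applying this term by term gives $\partial_rEf=E[f\Theta]$, for a variable $\Theta$ with
$$E\Theta^2=\frac{(1-2s)^2+4s^2}{p^2}+\frac{2s^2}r+\frac{s^2(4+rp)}{\mu p^3}\le\frac{1+r^2}{(1-r^2)^2}+\frac1{\mu p^3}.$$
The score for $r$ is the conditional expectation of $\Theta$ given the pair, so its variance obeys the same bound. Multiply by $(xr)^2$ and use $xr\le p$. □

Now take $\theta=\theta^*$ and $\sigma=e^{h/\gamma_N}$ with $|h|\le H$. Under $R'_\sigma$, the low and high coordinates at time $0$ have a law that does not depend on $\sigma$. Given these coordinates, the data are a function of three independent records. We bound the mean Fisher information of each record for $\log\sigma$.

*The low levels on the grid of mesh $\Delta'$.* Given the past, the increments are independent differences of Poisson variables, with means $a,b\in\sigma N\Delta'[f_j-\epsilon,f_j+\epsilon]$. By Lemma 3.1, each increment has information
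$$a+b-4v(a,b)\le1+\frac{(a-b)^2}{a+b}\le1+\frac{CN\Delta'\epsilon^2}{\pi_J}.$$
The total is at most $CJ\sqrt\kappa\,(m+1/\pi_J)$, which is $o(m\kappa)$ by (E.1).

*The full path of the high levels.* All its intensities are proportional to $\sigma$, so its information is its expected number of jumps in $[0,T]$. Its total jump rate is at most $C(\mu_{K+1}+Q_{K+1})$, and $Q_{K+1}$ increases at rate at most $C\mu_{K+1}$. Proposition 2.1 gives $EQ_{K+1}(-T_0)\le C(\mu_{K+1}+1)$. Since $\mu_{K+1}<m\sqrt\kappa$, the information is at most
$$C(1+T_0)(\mu_{K+1}+1)\le Cm\sqrt\kappa\log\kappa=o(m\kappa).$$

*The middle levels at the times $t_k$.* Their one-time marginals do not depend on $\sigma$. By the Markov property and Lemma E.2, the information is at most
$$m\sum_{J<j\le K}\Big(\psi(\sigma\nu_j\Delta)+\frac C{\mu_j\Delta}\Big)=(1+o(1))\gamma_N^2.$$

The joint density of the records with respect to their law at $\sigma=1$ is positive and smooth in $\sigma$. The $L^2$ speed of its square root is half the square root of the Fisher information. Moreover, passing to a statistic decreases the Hellinger distance. So the mass function $p_h$ of the data under $R'_\sigma$ satisfies
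$$|\sqrt{p_h}-\sqrt{p_{h'}}|_2\le\tfrac12(1+o(1))|h-h'|,\qquad h,h'\in[-H,H].\tag{E.6}$$

### E.4 Proof of (ii) and (iii)

By (i) and Lemma E.1, $\Xi_N-u\Rightarrow Z$ under $p_u$ for every real $u$. With (E.6), this is asymptotic equality in the Cramér–Rao bound. We show that it forces LAN.

Take $h>0$; the case $h<0$ is symmetric. By (E.6), the curve $\phi_u=\sqrt{p_u}$ is Lipschitz in $\ell_2$, and $|2\dot\phi_u|_2\le1+o(1)$ for almost every $u\in[0,h]$. Let $\chi$ be a bounded $C^1$ function with $0\le\chi'\le1$ and $\chi(z)=z$ for $|z|\le b'$. Write $\chi_u=\chi(\Xi_N-u)$, and let $E_u$ denote expectation under $p_u$. Differentiating $E_u\chi_u=\langle\chi_u\phi_u,\phi_u\rangle$ gives
$$\int_0^h\langle\chi_u\phi_u,2\dot\phi_u\rangle\,du=E_h\chi_h-E_0\chi_0+\int_0^hE_u\chi'(\Xi_N-u)\,du\to h\,E\chi'(Z).$$
Since $E\chi'(Z)=E[Z\chi(Z)]$, expanding the square yields
$$\limsup_N\int_0^h|2\dot\phi_u-\chi_u\phi_u|_2^2\,du\le h\,E(Z-\chi(Z))^2.$$

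Fix $b>0$, restrict to $\{|\Xi_N|\le b\}$, and let $b'\to\infty$. We obtain
$$\int_0^h\big|(2\dot\phi_u-(\Xi_N-u)\phi_u)\,1_{\{|\Xi_N|\le b\}}\big|_2^2\,du\to0.$$
Hence the curve $u\mapsto\phi_u\exp\{-\frac12(u\Xi_N-u^2/2)\}1_{\{|\Xi_N|\le b\}}$ has length tending to zero on $[0,h]$. Comparing its endpoints gives
$$E_0\Big[\Big(\sqrt{p_h/p_0}\;e^{-(h\Xi_N-h^2/2)/2}-1\Big)^2;\ |\Xi_N|\le b\Big]\to0.$$
As $\Xi_N$ is tight, $\log(p_h/p_0)=h\Xi_N-h^2/2+o_P(1)$.

Let $\tilde p_h$ be the true mass function of the data. By Lemma E.1, both $(\tilde p_0-p_0)/p_0$ and $(\tilde p_h-p_h)/p_0$ tend to zero in probability, under $p_0$ and hence under $\tilde p_0$. The expansion therefore holds for $\tilde p_h/\tilde p_0$. This proves (ii).

By (ii), the experiments indexed by $h$ are locally asymptotically normal with unit information, and $\rho$ is constant along them. The local asymptotic minimax theorem [21, Theorem 3.11.5] gives the lower bound in (iii), for both $\nu$ and $\lambda$. Part (i) holds along every bounded sequence $h_N$, so the risks of $\check\nu$ and $\check\lambda$ converge to $E\ell(Z)$ uniformly on $|h|\le H$. □
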